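\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\renewcommand{\refname}{REFERENCES}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\JE}{J_{\mathrm{E}}}
\newcommand{\JP}{J_{\mathrm{P}}}
\newcommand{\HE}{H_{\mathrm{E}}}
\newcommand{\HP}{H_{\mathrm{P}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large Limits to the Minimax Optimality of the Shiryaev-Roberts-$r$ Procedure: Nonlattice L\'evy Models and a Poisson Exception}}
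\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

{\small\noindent\textbf{Abstract:}
We ask in which models a Shiryaev-Roberts test with a deterministic starting point (SR-$r$) can be exactly min-max optimum over the zero-modified exponential priors for the change-time. For a change between two L\'evy processes, with nonlattice log-likelihood ratio and finite information number, we prove a dichotomy. If the change amounts to a Poisson process that stops, an explicit SR-$r$ test is optimum for every false alarm period. In every other such model, once the false alarm period is large, no SR-$r$ test is optimum in the class of possibly randomized tests. Under Pollak's criterion the negative conclusion has no exception, and it also holds for i.i.d.\ observations under the same assumptions. Outside the Poisson exception, the starting point suggested in the literature, which equalizes the initial and the stationary delay, is not even optimum to within $o(1)$ under either criterion. For exponential priors we determine the fixed starting points that are.
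}

\section{INTRODUCTION}
Let $\{\xi_t\}$ be an observed process in $\mathbb{R}^n$ whose increments are those of one L\'evy process up to a change-time $\tau$ and those of another L\'evy process afterwards. Write $\Pro_t,\Exp_t$ for probability and expectation when $\tau=t\in[0,\infty]$, and $\{\cF_t\}$ for the filtration of the observations. A \textit{test} is a stopping time $T>0$, which may use an independent randomization.

For a change in the drift of a Brownian motion, \cite{BM} proposed to minimize the largest conditional delay over all zero-modified exponential priors for $\tau$. They conjectured that the Shiryaev-Roberts test with a suitable deterministic starting point is exactly optimum for every false alarm period. Their problem makes sense for any pair of L\'evy processes. We show that, under assumptions (A1) and (A2) below, the conjectured property holds in exactly one model, a Poisson process that stops.

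We treat in parallel the discrete-time model, with independent observations that have one common law before the change and another after it. There, time runs over $\{0,1,\ldots\}$, a time integral $\int_s^t$ means $\sum_s^{t-1}$, and exponential laws become geometric. Statements cover both settings unless we say otherwise. We assume throughout:
\begin{itemize}
\item[(A1)] $\Pro_0\ll\Pro_\infty$ on each $\cF_t$. We denote by $L_{s,t}$ the likelihood ratio of the data on $(s,t]$, so that $d\Pro_s/d\Pro_\infty=L_{s,t}$ on $\cF_t$, and we put $u_t=\log L_{0,t}$.
\item[(A2)] The information number $I=\Exp_0[u_1]$ satisfies $0<I<\infty$, and $\{u_t\}$ is nonlattice: there is no $\Delta>0$ such that, $\Pro_0$-a.s., $u_t\in\Delta\mathbb{Z}$ for all $t$.
\end{itemize}
Under $\Pro_0$, $\{u_t\}$ is a L\'evy process or a random walk. We call the model \textit{exceptional} if this process is nonrandom. In discrete time (A2) rules this out. In continuous time, by the form of the likelihood ratio of two L\'evy processes \citep[Sections III.5 and IV.4]{JS}, it means that $\{u_t\}$ has no Gaussian part and that the ratio of the two L\'evy measures takes only the values 0 and 1. The only effect of the change is then that the jumps with sizes in a certain set cease. If $\{N_t\}$ counts these jumps, it is a Poisson process of rate $I$ that stops at $\tau$, and
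\begin{equation}\label{eq:exc}
L_{s,t}=e^{I(t-s)}\mathbf{1}_{\{N_t=N_s\}}.
\end{equation}

The Shiryaev-Roberts statistic started at $r\geq0$, and the SR-$r$ test \citep{MPT} with threshold $A>r$, are
\begin{equation}\label{eq:SR}
R_t^r=rL_{0,t}+\int_0^tL_{s,t}\,ds,\qquad T_A^r=\inf\{t\geq0:R_t^r\geq A\}.
\end{equation}
We omit the superscript when no confusion can arise. Under $\Pro_\infty$ the process $R_t-t$ is a martingale.

\subsection{Min-Max Problems}
For a test $T$ let $q(t)=\Pro_\infty(T>t)$ and define
$$
D(T,t)=\Exp_t[T-t\,|\,T>t],\qquad
\bar D(T,\lambda)=\frac{\int_0^\infty e^{-\lambda t}D(T,t)q(t)dt}{\int_0^\infty e^{-\lambda t}q(t)dt}.
$$
Times with $q(t)=0$ are ignored. When $\Exp_\infty[T]<\infty$ we also allow $\lambda=0$, which gives the \textit{stationary delay} $\bar D(T,0)=\lim_{\lambda\to0}\bar D(T,\lambda)$. Suppose that $\tau=0$ with probability $\pi$ and that otherwise $\tau$ is exponential with rate $\lambda$. Then $\Exp[T-\tau\,|\,T>\tau]$ is a weighted mean of $D(T,0)$ and $\bar D(T,\lambda)$. The criterion of \cite{BM}, which is the supremum over $(\pi,\lambda)$, and the criterion of \cite{Pollak85} are therefore
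$$
\JE(T)=\max\Big\{D(T,0),\ \sup_{\lambda>0}\bar D(T,\lambda)\Big\},\qquad \JP(T)=\sup_{t\geq0}D(T,t).
$$
Clearly $\JE\leq\JP$. With $J$ standing for either one, the problem is
\begin{equation}\label{eq:problem}
V(\gamma)=\inf_TJ(T),\quad\text{subject to: }\Exp_\infty[T]\geq\gamma.
\end{equation}
Since $\Exp_t[(T-t)^+]=\Exp_\infty[\int_t^\infty L_{t,s}\mathbf{1}_{\{T>s\}}ds]$, Fubini's theorem gives, for $r,\lambda\geq0$,
\begin{equation}\label{eq:fubini}
r\Exp_0[T]+\int_0^\infty e^{-\lambda t}D(T,t)q(t)dt\ \geq\ \Exp_\infty\Big[\int_0^Te^{-\lambda s}R_s^r\,ds\Big],
\end{equation}
with equality when $\lambda=0$. In discrete time $R_s^r$ is replaced here by $R_s^r+1$.

We say that $T$ is \textit{dominated} if some test $T'$ has $J(T')\leq J(T)$ and $\Exp_\infty[T']>\Exp_\infty[T]$. Our first lemma shows that an optimum test must have its worst delay at time zero.

\begin{lemma}\label{lem:wait}
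Let $J(T)<\infty$, and in discrete time let $J(T)>1$.
\begin{itemize}
\item[(i)] If $T$ is dominated, it does not solve \eqref{eq:problem} for any $\gamma$.
\item[(ii)] Let time be continuous, or let $J=\JP$. If $D(T,0)+\eps\leq J(T)$ with $0<\eps\leq1$, then some test $T'$ has $J(T')\leq J(T)$ and $\Exp_\infty[T']=\Exp_\infty[T]+\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $T'$ dominate $T$ and put $T''=\min\{T',S\}$, where $S$ is an independent clock with $\Pro(S>t)=e^{-\theta t}$. For small $\theta>0$ we have $\Exp_\infty[T'']\geq\Exp_\infty[T]$. Let $\chi(y)=(1-e^{-\theta y})\int_0^\infty e^{-\theta t}dt$, an increasing concave function. Lack of memory and Jensen's inequality give $D(T'',t)\leq\chi(D(T',t))$, and then $\bar D(T'',\lambda)\leq\chi(\bar D(T',\lambda+\theta))$. Hence $J(T'')\leq\chi(J(T))<J(T)$.

(ii) In continuous time, let $T'$ discard the data on $[0,\eps]$ and then run $T$. For $t<\eps$ we have $D(T',t)=\eps-t+D(T,0)\leq J(T)$. For $t\geq\eps$ the delay and the survival probability are those of $T$ at time $t-\eps$. This settles the case $J=\JP$. It also shows that $\bar D(T',\lambda)$ is a weighted mean of $\bar D(T,\lambda)$ and of numbers not exceeding $J(T)$, which settles $J=\JE$. In discrete time, discard the first observation with probability $\eps$. Then $D(T',0)=D(T,0)+\eps$, and for $t\geq1$ the delay $D(T',t)$ is a weighted mean of $D(T,t)$ and $D(T,t-1)$.
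\end{proof}

\section{MAIN RESULTS}
Lemma \ref{lem:wait} will exclude the starting points for which the initial delay is below the stationary delay. We will show that the remaining ones lose a positive constant as $A\to\infty$. The delicate case is the boundary between the two groups, where the two delays are equal.

Under $\Pro_0$ let $Y_t=\int_0^te^{-u_s}ds$ and $Y=Y_\infty$. Extend the pre-change data to negative times and put $Z=\int_{-\infty}^0L_{s,0}\,ds$, so that the law of $Z$ is stationary for $\{R_t\}$ under $\Pro_\infty$. In expectations without a subscript, $Y$ and $Z$ are independent and have these laws. Define
$$
\phi(x)=\Exp[\log(x+Y)],\qquad\bar\phi=\Exp[\phi(Z)],\qquad\delta_t(x)=\bar\phi-\Exp_\infty[\phi(R_t^x)].
$$
We will see that $\delta_t(r)/I$ is the limit of $D(T_A^r,t)-\bar D(T_A^r,0)$. Accordingly we set
$$
\psi_\lambda(x)=-\int_0^\infty e^{-\lambda t}\delta_t(x)dt,\qquad
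\HE(x)=\sup_{\lambda>0}\frac{-\psi_\lambda(x)}{\int_0^\infty e^{-\lambda t}dt},\qquad \HP(x)=\sup_{t\geq0}\delta_t(x),
$$
and write $H$ for the function that corresponds to $J$. Let $\rho=\Exp_\infty[\sqrt{L_{0,1}}]\in(0,1)$, so that $\Exp_\infty[\sqrt{L_{s,t}}]=\rho^{t-s}$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{lem:basic}
The variables $\sqrt Y$, $1/Y$ and $\sqrt Z$ are integrable, $\Exp[\delta_t(Z)]=0$, and
\begin{equation}\label{eq:holder}
|\delta_t(x)-\delta_t(y)|\leq C\rho^t\sqrt{|x-y|},\qquad|\delta_t(x)|\leq C\rho^t(1+\sqrt x).
\end{equation}
The functions $\HE,\HP$ are continuous and nonincreasing, with $\max\{0,\delta_0\}\leq\HE\leq\HP$. Moreover $\HP(x)\to0$ as $x\to\infty$, and $\HE(x)=0$ for all large $x$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $r_*$ be the unique root of $\phi(r_*)=\bar\phi$, that is,
\begin{equation}\label{eq:rstar}
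\Exp\Big[\log\frac{r_*+Y}{Z+Y}\Big]=0.
\end{equation}
This is the equalizing starting point of \cite{TPP}. The curve $t\mapsto\delta_t(r_*)$ starts and ends at zero. The next lemma, on which our negative results rest, says that its integral is strictly positive.

\begin{lemma}\label{lem:key}
If the model is not exceptional, then $\psi_0$ is an increasing, strictly convex function of $\phi$. It has a unique zero $r_\circ$, determined by
\begin{equation}\label{eq:rcirc}
\Exp\Big[Y\log\frac{r_\circ+Y}{Z+Y}\Big]=0,
\end{equation}
and $r_*<r_\circ$.
\end{lemma}
\begin{proof}
The derivative $\phi'(x)=\Exp[1/(x+Y)]$ is bounded and continuous. Under $\Pro_0$ the variable $Y^{(t)}=e^{u_t}(Y-Y_t)$ is independent of $\cF_t$ and has the law of $Y$, while $R_t^x=e^{u_t}(x+Y_t)$. Since $\partial R_t^x/\partial x=L_{0,t}$, differentiation in $x$ changes the measure:
\begin{equation}\label{eq:deriv}
-\delta_t'(x)=\Exp_\infty[L_{0,t}\phi'(R_t^x)]=\Exp_0[\phi'(R_t^x)]
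=\Exp_0\Big[\frac{1}{R_t^x+Y^{(t)}}\Big]=\Exp_0\Big[\frac{e^{-u_t}}{x+Y}\Big].
\end{equation}
Integrating over $t$ we obtain
\begin{equation}\label{eq:identity}
\psi_0'(x)=\Exp\Big[\frac{Y}{x+Y}\Big]=1-x\phi'(x).
\end{equation}
Therefore, for $x>0$,
$$
\frac{d}{dx}\,\frac{\psi_0'(x)}{\phi'(x)}=\frac{-\phi''(x)}{\phi'(x)^2}-1=\frac{\mathsf{Var}\big(1/(x+Y)\big)}{\phi'(x)^2}.
$$
This is positive unless $Y$ equals a constant $y$. In that case $Y^{(t)}=y$ gives $ye^{-u_t}=y-\int_0^te^{-u_s}ds$ for all $t$. This equation has only one solution, so the model is exceptional. Strict convexity follows.

The variable $Z$ is not constant, since $Z=z$ and stationarity would give $z=\Exp_\infty[R_1^z]=z+1$. By Lemma \ref{lem:basic}, $\Exp[\psi_0(Z)]=0$. Hence $\psi_0$ has exactly one zero, and \eqref{eq:identity} gives $\psi_0(x)=\Exp[Y\log\{(x+Y)/(Z+Y)\}]$. Finally, as $\phi(r_*)=\Exp[\phi(Z)]$, the strict Jensen inequality yields $\psi_0(r_*)<\Exp[\psi_0(Z)]=0$.
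\end{proof}

\subsection{Asymptotic Loss of a Starting Point}
Under $\Pro_0$ let $\sigma(a)=\inf\{t\geq0:u_t>a\}$ and $m(a)=\Exp_0[\sigma(a)]$. We use the renewal theorem in the following form.\footnote{See \citet[Chapter 2]{Woodroofe} for random walks. For L\'evy processes it is the renewal theorem for the ladder height subordinator; see \cite{BHS} and \cite{BS}.} Under (A2), $m$ is finite, the overshoot $u_{\sigma(a)}-a$ converges in law as $a\to\infty$ to a finite variable $O_\infty$, and
\begin{equation}\label{eq:blackwell}
m(a+y)-m(a)\to y/I\quad\text{for every real }y.
\end{equation}
By monotonicity the last convergence is locally uniform in $y$. Put
$$
\zeta=\Exp[e^{-O_\infty}]\in(0,1],\qquad v(A)=m(\log A)-\bar\phi/I.
$$

\begin{lemma}\label{lem:asym}
Let $T=T_A^r$. As $A\to\infty$, uniformly for $r$ in bounded sets,
\begin{gather}
\Exp_\infty[T]/A\to1/\zeta,\qquad \sup_{t\geq0}\big|D(T,t)-v(A)-\delta_t(r)/I\big|\to0,\label{eq:asym1}\\
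\bar D(T,0)=v(A)+o(1),\qquad J(T)=v(A)+H(r)/I+o(1).\label{eq:asym2}
\end{gather}
Furthermore there is a constant $K$ such that, for all large $A$,
\begin{equation}\label{eq:larger}
\bar D(T,0)\geq D(T,0)+1\quad\text{whenever }K\leq r<A.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:value}
For both criteria, $V(\gamma)=v(\zeta\gamma)+o(1)$ as $\gamma\to\infty$.
\end{lemma}

Both lemmas are proved in the Appendix. They give the exact limiting loss of every fixed starting point. Recall that a family of tests is \textit{third order} optimum if its loss $J(T)-V(\Exp_\infty[T])$ tends to zero.

\begin{theorem}\label{th:loss}
Assume (A1), (A2) and that the model is not exceptional. Let $T=T_A^r$ and $A\to\infty$.
\begin{itemize}
\item[(i)] For both criteria, $J(T)-V(\Exp_\infty[T])\to H(r)/I$, uniformly for $r$ in bounded sets.
\item[(ii)] There is a finite $r_\dagger\geq r_\circ>r_*$ such that a fixed starting point $r$ is third order optimum for $\JE$ if and only if $r\geq r_\dagger$. If the $\Pro_0$-transition kernels of $\{R_t\}$ are totally positive of order two, then $r_\dagger=r_\circ$.
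\item[(iii)] Let $r=r(A)<A$ be such that $D(T,0)-\bar D(T,0)\to0$; for example $r=r_*$. Then $r\to r_*$ and, for both criteria, the loss tends to $H(r_*)/I>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{eq:blackwell}--\eqref{eq:asym2} and Lemma \ref{lem:value}.

(ii) By Lemma \ref{lem:basic} the zero set of $\HE$ is a half-line $[r_\dagger,\infty)$. It consists of the points $r$ with $\psi_\lambda(r)\geq0$ for all $\lambda>0$. Letting $\lambda\to0$ gives $r_\dagger\geq r_\circ$.

For the reverse inequality, note that $t\mapsto-\delta_t'(x)/\psi_0'(x)$ is a probability density. By \eqref{eq:deriv} and the Markov property its hazard rate is $\Exp_0[\phi'(R_t^x)]/\Exp_0[\psi_0'(R_t^x)]$. The ratio $\phi'/\psi_0'$ decreases by Lemma \ref{lem:key}, and a kernel that is totally positive of order two preserves the monotonicity of a ratio of positive functions \citep{Karlin}. So the hazard rate is nonincreasing in $x$, and hence so is the Laplace transform $\psi_\lambda'(x)/\psi_0'(x)$ of this density. Thus $\psi_\lambda$ is a concave function of $\psi_0$. Since $\psi_0(r_\circ)=\Exp[\psi_0(Z)]$, Jensen's inequality gives $\psi_\lambda(r_\circ)\geq\Exp[\psi_\lambda(Z)]=0$.

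(iii) By \eqref{eq:larger}, $r<K$ for large $A$. Then \eqref{eq:asym1} and \eqref{eq:asym2} give $\bar\phi-\phi(r)=\delta_0(r)\to0$, so $r\to r_*$. Now apply (i), the continuity of $H$, and $\HP(r_*)\geq\HE(r_*)>0$.
\end{proof}

\subsection{Failure of Exact Optimality}
In the next theorem the starting point may depend on the threshold in any way.

\begin{theorem}\label{th:neg}
Assume (A1), (A2) and that the model is not exceptional. Let $J$ be either criterion in continuous time, and $J=\JP$ in discrete time. There are $\gamma_0<\infty$ and $\eps_0>0$, depending only on the model, such that for every SR-$r$ test $T$ with $\Exp_\infty[T]>\gamma_0$ some test $T'$ satisfies
$$
J(T')\leq J(T),\qquad\Exp_\infty[T']\geq\Exp_\infty[T]+\eps_0.
$$
Consequently no SR-$r$ test solves \eqref{eq:problem} when $\gamma>\gamma_0$.
\end{theorem}
\begin{proof}
For $A\leq A_0$ we have $\Exp_\infty[T_A^r]\leq\Exp_\infty[T_{A_0}^0]<\infty$. It therefore suffices to treat all $r<A$ when $A$ is large. By Lemma \ref{lem:key} we can fix $r_1$ with $r_*<r_1<r_\circ$.

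Let $r\leq r_1$. Then $H(r)\geq\HE(r_1)=3\kappa$ with $\kappa>0$. Choose $r_2$ with $\HP(r_2)\leq\kappa$, and let $T'$ be the SR-$r$ test with starting point $r_2$ and threshold $e^\kappa A$. By \eqref{eq:blackwell}--\eqref{eq:asym2}, uniformly in $r\leq r_1$,
$$
J(T')\leq v(A)+2\kappa/I+o(1),\qquad J(T)\geq v(A)+3\kappa/I+o(1),\qquad\frac{\Exp_\infty[T']}{\Exp_\infty[T]}\to e^\kappa.
$$
So $T'$ has the required properties for large $A$.

Let $r>r_1$. Uniformly in $r_1<r\leq K$,
$$
\bar D(T,0)-D(T,0)=\frac{\phi(r)-\bar\phi}{I}+o(1)\geq\frac{\phi(r_1)-\phi(r_*)}{I}+o(1),
$$
and for $r\geq K$ we have \eqref{eq:larger}. As $J(T)\geq\bar D(T,0)$, there is $\eps_0\in(0,1]$ with $J(T)\geq D(T,0)+\eps_0$ for all large $A$ and all $r\in(r_1,A)$. Lemma \ref{lem:wait}(ii) provides $T'$. The last assertion follows from Lemma \ref{lem:wait}(i).
\end{proof}

In continuous time $T'$ is not randomized. If $\Pro_\infty$ has no atoms on $\cF_t$ for $t>0$, as for Brownian motion, the last assertion needs no randomization either. Indeed, for $r\leq r_1$ the test $T'$ is already strictly better. For $r>r_1$, wait only $\eps_0/2$ and generate the clock $S$ of Lemma \ref{lem:wait} from the discarded data. The worst delay is then at most $\max\{J(T)-\eps_0/2,\chi(J(T))\}<J(T)$.

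\subsection{Optimality in the Exceptional Model}
We now turn to \eqref{eq:exc}, choosing the unit of time so that $I=1$. Between the jumps of $\{N_t\}$ we have $dR_t=(1+R_t)dt$, and at each jump $R_t$ returns to zero. Thus $X_t=\log(1+R_t)$ is the time elapsed since the last jump, with an initial credit $X_0=\alpha=\log(1+r)$. The SR-$r$ test stops when $X_t$ reaches $h=\log(1+A)$. There is no overshoot, and there are no jumps after the change, so
\begin{equation}\label{eq:poisson}
\Exp_\infty[T_A^r]=A-r,\qquad D(T_A^r,t)=h-\Exp_\infty[X_t\,|\,T_A^r>t].
\end{equation}
Given $\gamma>0$, determine $\alpha\in(0,1)$ and $d>0$ from
\begin{equation}\label{eq:design}
(1-\alpha)e^\alpha=\frac{d}{e^d-1},\qquad\gamma=e^\alpha(e^d-1).
\end{equation}
Both sides of the first equation decrease from 1 to 0, so it defines $\alpha$ as a continuous increasing function of $d$. The second equation then has exactly one solution. Note that $d=(1-\alpha)\gamma$.

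\begin{theorem}\label{th:pos}
Consider the exceptional model with $I=1$ and any $\gamma>0$. The SR-$r$ test $T_*$ with $r=e^\alpha-1$ and $A=r+\gamma$ solves \eqref{eq:problem} for $J=\JE$, and the min-max delay equals $d$. For $J=\JP$ no SR-$r$ test solves \eqref{eq:problem}.
\end{theorem}
\begin{proof}
For $T_*$ we have $h=\alpha+d$, $\Exp_\infty[T_*]=\gamma$ and $D(T_*,0)=d$.

\textit{Upper bound.} Fix $\lambda>0$, put $\beta=1+\lambda$, and let $f(x)=\Exp_\infty[\int_0^Te^{-\lambda t}(X_t-\alpha)dt]$, where $X_0=x$ and $T$ is the hitting time of $h$. By \eqref{eq:poisson}, $\bar D(T_*,\lambda)\leq d$ is equivalent to $f(\alpha)\geq0$. Conditioning on the first jump gives
$$
f(x)=\int_0^{h-x}e^{-\beta s}\{x+s-\alpha+f(0)\}ds.
$$
Use this at $x=0$ and at $x=\alpha$ to eliminate $f(0)$. With $p=\int_0^he^{-\beta s}ds<1$,
$$
(1-p)f(\alpha)=\int_0^dse^{-\beta s}ds+\int_0^d\!\!\int_0^he^{-\beta(s+s')}(s'-s-\alpha)\,ds'ds.
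$$
In the double integral put $t=s+s'$. The integral of $t-2s-\alpha$ over the admissible $s$ equals $-\alpha t$ for $t\leq d$, equals $(t-h)d$ for $d<t\leq h$, and vanishes for $t>h$. Hence
$$
(1-p)f(\alpha)=\int_0^he^{-\beta t}k(t)dt,\qquad
k(t)=\begin{cases}(1-\alpha)t,&0\leq t\leq d,\\-(h-t)d,&d<t\leq h.\end{cases}
$$
The function $k$ changes sign once, from positive to negative at $t=d$. Therefore
$$
(1-p)f(\alpha)\geq e^{-\lambda d}\int_0^he^{-t}k(t)dt=e^{-\lambda d}e^{-h}\{(1-\alpha)\gamma-d\}=0,
$$
and $\JE(T_*)=d$.

\textit{Lower bound.} Let $w(x)=h-A+(1+h)x-(1+x)\log(1+x)$ for $0\leq x\leq A$, and $w(x)=0$ for $x>A$. Then $w(A)=0$, and $w'(x)=h-\log(1+x)\geq0$ on $[0,A]$. So $w$ is bounded, nonpositive and continuously differentiable. The $\Pro_\infty$-generator of $\{R_t\}$ applied to $w$ is
$$
(1+x)w'(x)+w(0)-w(x)=h-\min\{x,A\}\geq h-x+\lambda w(x).
$$
Let $T$ be any test with $\Exp_\infty[T]\geq\gamma$, and put $\ell_\lambda=\Exp_\infty[\int_0^Te^{-\lambda t}dt]$. Apply Dynkin's formula to $e^{-\lambda t}w(R_t)$ at $\min\{T,n\}$, use $w\leq0$, and let $n\to\infty$. Together with \eqref{eq:fubini} this gives
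$$
(r+\ell_\lambda)\JE(T)\geq\Exp_\infty\Big[\int_0^Te^{-\lambda t}R_t^r\,dt\Big]\geq w(r)+h\ell_\lambda.
$$
Now $hr-w(r)=\gamma-d+r\alpha=\alpha A$, so $\JE(T)\geq h-\alpha A/(r+\ell_\lambda)$. As $\lambda\to0$, $r+\ell_\lambda\to r+\Exp_\infty[T]\geq A$. Hence $\JE(T)\geq h-\alpha=d$.

\textit{Pollak's criterion.} Let $T$ be the SR-$r$ test with arbitrary $0\leq\alpha<h$. Let $\mu(y)$ be the mean of the density proportional to $e^{-x}$ on $[0,y]$; it is strictly increasing in $y$. If $\alpha=0$ then $D(T,0)=h$. If $\alpha>0$, then $T>h-\alpha$ exactly when a jump occurs by time $h-\alpha$, so $D(T,h-\alpha)=h-\mu(h-\alpha)$. In both cases $\eps=\JP(T)-h+\mu(h)$ is positive.

Let $T'$ act like $T$, except that after a jump occurring later than time $h$ it uses the level $h+\eps$. Then $\Exp_\infty[T']>\Exp_\infty[T]$, and $D(T',t)=D(T,t)$ for $t\leq h$. For $t>h$ and $0<x<h$,
$$
\Pro_\infty(X_t\in dx,\ T'>t)=e^{-x}\,\Pro_\infty(T'\geq t-x)\,dx.
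$$
The last probability is nondecreasing in $x$, so $\Exp_\infty[X_t\,|\,T'>t]\geq\mu(h)$. Thus $D(T',t)\leq h+\eps-\mu(h)=\JP(T)$. So $T$ is dominated, and Lemma \ref{lem:wait}(i) applies.
\end{proof}

Theorems \ref{th:neg} and \ref{th:pos} give the announced dichotomy. \textit{For a L\'evy model satisfying (A1) and (A2) the following are equivalent: some SR-$r$ test is optimum for $\JE$ at every $\gamma$; this is so for an unbounded set of $\gamma$; the model is exceptional.}

\section{EXAMPLES}
The decimal values below are roots of explicit equations. They are not used in any proof.

\vskip0.2cm\noindent\textbf{Poisson process.} Let the rate change from 1 to $\nu\neq1$. For $\nu>0$ we have $u_t=N_t\log\nu+(1-\nu)t$, which is random and, because of its drift, nonlattice. Hence, however small $\nu$ is, no SR-$r$ test is optimum for large $\gamma$. For $\nu=0$ Theorem \ref{th:pos} applies, and the min-max delay for $\JE$ is the root of $\gamma=e^{1-d/\gamma}(e^d-1)$ in $(0,\gamma)$. For $\gamma=5$ we find $d\approx1.21$, $r\approx1.14$, and for $\gamma=20$ we find $d\approx2.22$, $r\approx1.43$.

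\vskip0.2cm\noindent\textbf{Brownian motion.} Let the drift change from 0 to $\sqrt2$, so that $I=1$. Here $1/Y$ and $1/Z$ are standard exponential \citep{Dufresne}. Write $1/Y=GU$ and $1/Z=G(1-U)$, where $U$ is uniform and $G$ is an independent gamma variable with $\Exp[1/G]=1$. Then
$$
\Exp[\log(1+Z/Y)]=1,\qquad\Exp[Y\log(1+Z/Y)]=\int_0^1\frac{-\log(1-y)}{y}dy=\frac{\pi^2}{6}.
$$
With $E_1$ the exponential integral, \eqref{eq:rstar} and \eqref{eq:rcirc} become
$$
e^{1/r_*}E_1(1/r_*)=1,\qquad\int_{1/r_\circ}^\infty\frac{e^zE_1(z)}{z}dz=\frac{\pi^2}{6}.
$$
The first root, $r_*\approx2.30$, is the constant of \cite{BM}. The second is $r_\circ\approx2.89$. The transition kernels of a one-dimensional diffusion are totally positive \citep{KM}, so $r_\dagger=r_\circ$.

The test of Banerjee and Moustakides is defined by $D(T,0)=\bar D(T,0)$. By Theorem \ref{th:loss}(iii) their conjecture therefore fails for large $\gamma$. Their second conjecture, that $r_*$ is third order optimum for $\JP$, fails as well. For their criterion $\JE$, a fixed starting point is third order optimum exactly when it is at least $r_\circ$.

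\vskip0.2cm\noindent\textbf{Beta observations.} In the discrete-time example of \cite{TPP} the density on $[0,1]$ changes from $2x$ to $2(1-x)$. Then $\Pro_\infty(L_{0,1}>x)=\Pro_0(1/L_{0,1}>x)=(1+x)^{-2}$. Since $\int_0^1(1+xy)^{-2}dy=1/(1+x)$, the fixed point equations for $Y$ and $Z$ show that $1/Y$ and $1/(1+Z)$ are uniform. The two equations become
$$
\frac{1+r_*}{r_*}\log(1+r_*)=\frac{\pi^2}{6},\qquad\int_0^{r_\circ}\frac{\log(1+x)}{x}dx=\frac{\pi^2}{6},
$$
with roots $r_*\approx1.99$ and $r_\circ\approx2.39$. Again $r_\dagger=r_\circ$. Indeed $\log R_1^x=\log(1+x)+u_1$, so the kernels are totally positive of order two whenever $u_1$ has a log-concave $\Pro_0$-density. This holds here, and also for a shift in a Gaussian mean.

\section{DISCUSSION}
The test \eqref{eq:SR} with $r=0$ goes back to \cite{Shiryaev}. \cite{Pollak85} proved that a random, quasi-stationary starting point makes it third order optimum for $\JP$ in discrete time, and \cite{Pol16b} proved the Brownian analog. Deterministic starting points were proposed by \cite{MPT}. \cite{PT} showed that the SR-$r$ test minimizes the ratio of the left side of \eqref{eq:fubini}, at $\lambda=0$, to $r+\Exp_\infty[T]$. They deduced that it is exactly optimum for $\JP$ in one exponential model, for $\gamma$ below about $2.22$. Theorem \ref{th:neg} shows that under (A1) and (A2) every result of this kind must be confined to a bounded range of $\gamma$.

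The closest negative result that we know is due to \cite{Tajer}. He characterizes Pollak's min-max value in discrete time, and proves in one Bernoulli model that it lies strictly below the best value of an SR-$r$ test. For Gaussian data, \cite{Pol16a} observed numerically that the best starting point is slightly larger than the one that maximizes the lower bound of \cite{PT}. This is in line with the inequality $r_*<r_\circ$.

\citet[Theorem 3.4(iii)]{TPP} proved third order optimality of the SR-$r$ test under the hypothesis that its worst delay occurs at infinity. They also suggested the starting point \eqref{eq:rstar}; their constants $C_r$ and $C_\infty$ are our $\phi(r)$ and $\bar\phi$. Theorem \ref{th:loss} does not contradict their theorem. It shows that, for large thresholds, the suggested starting point never satisfies the hypothesis.

Several of our tools are adaptations. In discrete time, the run length formula in \eqref{eq:asym1} and the expansions of the initial, limiting and stationary delays are in \cite{Pollak87} and \cite{TPP}. The latter paper also contains Lemma \ref{lem:value} for $\JP$ under a second moment condition. The method is nonlinear renewal theory \citep{Woodroofe}. We give proofs because we need L\'evy processes and uniformity in the change-time. Theorem \ref{th:pos} follows the saddle-point scheme of \cite{BM}, and its lower bound is of the type in \cite{PT}. For the Poisson problem with a uniform prior see \cite{Burnaev}. The Brownian case of \eqref{eq:identity} is implicit in the formula of Banerjee and Moustakides for their function $f_0$.

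We have not treated lattice models, estimated $\gamma_0$, or identified the optimum test for $\gamma>\gamma_0$. In discrete time with geometric priors, Theorem \ref{th:loss} excludes, for large thresholds, the equalizing starting point and every fixed $r<r_\dagger$. We have not shown there that larger starting points fail to be exactly optimum.

\section{APPENDIX}
\noindent\textbf{Proof of Lemma \ref{lem:basic}:}
We have $\Exp_0[e^{-u_t}]\leq1$ and $\Exp_0[e^{-u_t/2}]=\rho^t$. Split the integrals that define $Y$ and $Z$ into unit intervals. Independence and subadditivity of the square root show that $\Exp[\sqrt Y]$ and $\Exp[\sqrt Z]$ are at most $1/(1-\rho)$. Also $\log Y\geq\log Y_1\geq-\int_0^1u_sds$, so $\log Y$ and $\log Y_1$ are integrable. In discrete time $Y\geq1$. In continuous time $-\frac{d}{dt}\log(Y-Y_t)=1/Y^{(t)}$ almost everywhere, where $Y^{(t)}=e^{u_t}(Y-Y_t)$ has the law of $Y$. Hence
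$$
\int_0^1\frac{dt}{Y^{(t)}}=\log Y-\log Y^{(1)}+u_1,
$$
which gives $\Exp[1/Y]=I$.

Since $\log(1+z)\leq\sqrt z$, it follows that $|\phi(x)-\phi(y)|\leq C\sqrt{|x-y|}$. As $R_t^x-R_t^y=(x-y)L_{0,t}$, we obtain the first bound in \eqref{eq:holder}. Stationarity gives $\Exp[\delta_t(Z)]=0$, and with it the second bound.

Each $\delta_t$ is nonincreasing, so by \eqref{eq:holder} both $\HE$ and $\HP$ are nonincreasing and continuous. Clearly $\HE\leq\HP$, and letting $\lambda\to0$ and $\lambda\to\infty$ gives $\HE\geq\max\{0,\delta_0\}$. Next,
$$
\delta_t(x)=\Exp[\delta_t(x)-\delta_t(Z)]\leq C\,\Exp\big[\sqrt{(Z-x)^+}\big],
$$
so $\HP(x)\to0$. Finally, $\inf_{t\leq1}L_{0,t}>0$ with positive $\Pro_\infty$-probability, so $\sup_{t\leq1}\delta_t(x)\to-\infty$ as $x\to\infty$. For large $x$ and all $\lambda>0$ we then have
$$
-\psi_\lambda(x)\leq e^{-\lambda}\Big\{\sup_{t\leq1}\delta_t(x)+\int_1^\infty|\delta_t(0)|dt\Big\}\leq0,
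$$
that is, $\HE(x)=0$.\qed

\vskip0.2cm
We need two auxiliary lemmas, one for each regime. Write $a=\log A$. For $x\geq0$ and $T=T_A^x$ (so $T=0$ if $x\geq A$) put
$$
g_A(x)=\Exp_0[T],\qquad k_A(x)=\Exp_0[A/R_T^x]\in[0,1].
$$
The function $m$ is nondecreasing and vanishes on $(-\infty,0)$. By the strong Markov property it is subadditive on $[0,\infty)$, whence
\begin{equation}\label{eq:sub}
|m(a+y)-m(a)|\leq m(|y|)\leq C(1+|y|).
\end{equation}

\begin{lemma}\label{lem:post}
As $A\to\infty$, locally uniformly in $x\geq0$, $g_A(x)-m(a)\to-\phi(x)/I$ and $k_A(x)\to\zeta$. For large $A$ and all $x\geq0$, $|g_A(x)-m(a)|\leq C\{1+\log(1+x)\}$.
\end{lemma}
\begin{proof}
We work under $\Pro_0$, where $\log R_t=u_t+\eta_t$ and $\eta_t=\log(x+Y_t)$ is nondecreasing. Fix an integer $n\geq1$ and $\eps>0$. Put $b=a-\eta_n$, $\Delta_n=\log(Y/Y_n)$ and
$$
\sigma_1=\inf\{t\geq n:u_t>b-\eps\},\qquad\sigma_2=\inf\{t\geq n:u_t>b\}.
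$$
Always $T\leq\sigma_2$, and on the event $\Gamma=\{T>n,\ \eta_T-\eta_n<\eps\}$ we also have $\sigma_1\leq T$. Since $\eta_T-\eta_n\leq\Delta_n$, the complement of $\Gamma$ is contained in $\{T\leq n\}\cup\{\Delta_n\geq\eps\}$. The probability of $\{T\leq n\}$ tends to zero as $A\to\infty$, locally uniformly in $x$.

By \eqref{eq:blackwell}, \eqref{eq:sub} and dominated convergence,
$$
\Exp_0[\sigma_2]=n+\Exp_0[m(a-\eta_n-u_n)]=m(a)-\Exp_0[\eta_n]/I+o(1).
$$
In the same way $\Exp_0[\sigma_2-\sigma_1]\to\eps/I$. Let $u^*=\sup_{t\leq n}|u_t|$, which is integrable because $u_1$ is. On $\{T\leq n\}$ we have $b-u_n\leq u_T-u_n\leq2u^*$, and on $\{T>n\}$ we have $b-u_T\leq\eta_T-\eta_n$. The strong Markov property at $\max\{T,n\}$ thus gives
$$
0\leq\Exp_0[\sigma_2-T]\leq\Exp_0[\sigma_2-\sigma_1]+\Exp_0[n+m(2u^*);\,T\leq n]+\Exp_0[m(\Delta_n);\,\Delta_n\geq\eps].
$$
Let $A\to\infty$, then $n\to\infty$, then $\eps\to0$. As $\Delta_n\downarrow0$, $\Delta_1$ is integrable and $\Exp_0[\eta_n]\to\phi(x)$, we get $g_A(x)-m(a)\to-\phi(x)/I$. The convergence is locally uniform because $g_A$ is monotone and $\phi$ is continuous.

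Let $O=\log R_T-a\geq0$, $O_1=u_{\sigma_1}-b+\eps$ and $O_2=u_{\sigma_2}-b$. We claim that $O_1-\eps\leq O\leq O_2+\eps$ on $\Gamma$. The right inequality holds since $u_T\leq u_{\sigma_2}$. The left one is trivial if $O_1\leq\eps$, and otherwise it follows from $\sigma_1=\sigma_2=T$. Conditioning on $\cF_n$ shows that $O_1$ and $O_2$ converge in law to $O_\infty$, locally uniformly in $x$. Taking the same three limits gives $k_A(x)=\Exp_0[e^{-O}]\to\zeta$, locally uniformly.

Finally, $g_A(x)\leq g_A(0)\leq m(a)+C$ for large $A$. Since $a-u_T\leq\log(x+Y)$, the strong Markov property at $T$ gives $m(a)\leq g_A(x)+\Exp[m(\log(x+Y))]$. The last term is at most $C\{1+\log(1+x)\}$.
\end{proof}

\begin{lemma}\label{lem:pre}
Let $f_A$ converge locally uniformly on $[0,\infty)$ to a continuous function $f$, with $|f_A(x)|\leq C\{1+\log(1+x)\}$. Then, as $A\to\infty$, uniformly for $r$ in bounded sets,
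$$
\sup_{t\geq0}\big|\Exp_\infty[f_A(R_t^r)\,|\,T_A^r>t]-\Exp_\infty[f(R_t^r)]\big|\to0.
$$
\end{lemma}
\begin{proof}
By \eqref{eq:SR} and Doob's inequality,
$$
\Exp_\infty\big[\sqrt{R_s^x}\big]\leq\rho^s\sqrt x+\sqrt s,\qquad
\Pro_\infty(T_A^x\leq s)\leq\min\Big\{1,\frac{x+s}{A}\Big\}\leq\frac{\sqrt x+\sqrt s}{\sqrt A}.
$$
Let $T=T_A^r$ and $z_t=\Exp_\infty[\sqrt{R_t}\,|\,T>t]$. The Markov property yields
\begin{equation}\label{eq:hazard}
\frac{q(t+s)}{q(t)}\geq1-\frac{z_t+\sqrt s}{\sqrt A},\qquad z_{t+s}\leq(\rho^sz_t+\sqrt s)\frac{q(t)}{q(t+s)}.
\end{equation}
Choose $B$ with $B>\rho B+1$ and $B\geq\sqrt r+2$ for all $r$ under consideration. For large $A$, \eqref{eq:hazard} shows that $z_t\leq B$ for $t\leq1$, and that $z_t\leq B$ implies $z_{t+1}\leq B$. So $q(t)>0$ and $z_t\leq B$ for all $t$. The same bound holds without conditioning. By uniform integrability we may therefore assume that $f_A=f$ is bounded and Lipschitz, so that $|f(x)-f(y)|\leq C\sqrt{|x-y|}$.

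Fix $M$. By \eqref{eq:hazard}, $q(t+M)/q(t)\to1$ uniformly in $t$. This proves the claim for $t\leq M$. For $t>M$ it allows us to replace the condition $T>t$ by $T>t-M$, at the cost of a uniform $o(1)$. Now $R_t=R_{t-M}L_{t-M,t}+R'$, where $(L_{t-M,t},R')$ is independent of $\cF_{t-M}$ and $R'$ has the law of $R_M^0$. Hence $\Exp_\infty[f(R_t)\,|\,T>t-M]$ and $\Exp_\infty[f(R_t)]$ both lie within $CB\rho^M$ of $\Exp_\infty[f(R_M^0)]$. Let $M\to\infty$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:asym}:}
Write $A\,\Pro_\infty(T<\infty)=\Exp_\infty[R_T\cdot A/R_T;\,T<\infty]$. Expand the first factor by \eqref{eq:SR} and change the measure in each term. This gives
$$
A\,\Pro_\infty(T<\infty)=rk_A(r)+\int_0^\infty\Exp_\infty[k_A(R_t)\,|\,T>t]\,q(t)dt.
$$
By Lemmas \ref{lem:post} and \ref{lem:pre} the conditional expectation tends to $\zeta$ uniformly in $t$. So $\Exp_\infty[T]$ is finite, the left side equals $A$, and $\Exp_\infty[T]/A\to1/\zeta$. Since $D(T,t)=\Exp_\infty[g_A(R_t)\,|\,T>t]$, the same two lemmas with $f_A=g_A-m(a)$ give the rest of \eqref{eq:asym1}.

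It follows that, uniformly in $\lambda\geq0$,
$$
\bar D(T,\lambda)=v(A)+\frac1I\,\frac{\int_0^\infty e^{-\lambda t}\delta_t(r)q(t)dt}{\int_0^\infty e^{-\lambda t}q(t)dt}+o(1).
$$
The numerator is bounded by \eqref{eq:holder}, and $q(t)\to1$ for each $t$. This settles $\lambda=0$. For $\lambda>0$ we may replace $q$ by 1, with an error that is uniformly small. Indeed, for $\lambda\leq\eps$ both ratios are at most $C\eps$ in absolute value when $A$ is large. For $\lambda\geq\eps$, the mean of the nondecreasing function $1-q$ under the exponential law of rate $\lambda$ is at most its mean at rate $\eps$, which tends to zero. As $\HE\geq\delta_0$, we obtain \eqref{eq:asym2}.

Now let $r<A$ be arbitrary. By the Markov property, $\psi_0(R_t)+\int_0^t\{\phi(R_s)-\bar\phi\}ds$ is a $\Pro_\infty$-martingale. The functions $\phi$ and $\psi_0$ are nondecreasing and finite at zero, and $\Exp_\infty[T]\leq\Exp_\infty[T_A^0]<\infty$. Optional sampling and Fatou's lemma give
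$$
\Exp_\infty\Big[\int_0^T\{\phi(R_s)-\bar\phi\}ds\Big]\leq\psi_0(r)-\Exp_\infty[\psi_0(R_T)]\leq0.
$$
We have $\log(1+x)\leq\phi(x)+C$, so the last bound of Lemma \ref{lem:post} yields
$$
\bar D(T,0)=\frac{\Exp_\infty[\int_0^Tg_A(R_s)ds]}{\Exp_\infty[T]}\geq m(a)-C_1,
$$
with $C_1$ independent of $r$ and of large $A$. Choose $K$ with $\phi(K)/I\geq C_1+2$. For large $A$ and $r\geq K$ we get $D(T,0)\leq g_A(K)\leq m(a)-C_1-1$, which proves \eqref{eq:larger}.\qed

\vskip0.2cm
\noindent\textbf{Proof of Lemma \ref{lem:value}:}
For fixed $r$ and $\eps>0$, the test $T_A^r$ with $A=e^\eps\zeta\gamma$ satisfies the constraint when $\gamma$ is large. Hence $V(\gamma)\leq v(\zeta\gamma)+\{\eps+\HP(r)\}/I+o(1)$. Letting $\eps\to0$ and $r\to\infty$ proves the upper bound.

For the lower bound it suffices to treat $\JE$. In discrete time, $R_t$ in the integrals below is to be read as $R_t+1$. Take $R_0=0$ and $\gamma$ large, and put
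$$
c=v(\zeta\gamma)+\frac1I>0,\qquad W=\inf_{A\geq0}\Exp_\infty\Big[\int_0^{T_A^0}(R_t-c)dt\Big]\leq0.
$$

We first show that $W\geq-\gamma/I-o(\gamma)$. Fix $\eps\in(0,1)$ and write $\Exp_\infty[T_A^0]=\theta\gamma$. By \eqref{eq:fubini} the expectation in $W$ equals $\theta\gamma\{\bar D(T_A^0,0)-c\}$. By Lemma \ref{lem:asym} there is $A_1$, independent of $\gamma$, such that for $A\geq A_1$ this is at least
$$
\gamma\,\theta\big\{v(\zeta\theta\gamma)-v(\zeta\gamma)-(1+\eps)/I\big\}.
$$
For large $\gamma$ this expression is positive when $\theta\geq e^2$. On $(0,e^2]$, after division by $\gamma$, it converges uniformly to $\theta(\log\theta-1-\eps)/I\geq-e^\eps/I$, by \eqref{eq:blackwell} and \eqref{eq:sub}. For $A<A_1$ the expectation is at least $-c\,\Exp_\infty[T_{A_1}^0]$, which is $O(\log\gamma)$. Letting $\eps\to0$ proves the claim.

Now fix $\gamma$, and for $\lambda>0$ consider the discounted problem
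$$
w_\lambda(x)=\inf_{0\leq T\leq\infty}\Exp_\infty\Big[\int_0^Te^{-\lambda t}(R_t^x-c)dt\Big].
$$
The cost is absolutely integrable over $[0,\infty)$, and $w_\lambda$ is nonpositive, nondecreasing and Lipschitz. For such a Markovian problem with continuous value function, the first entry into $\{w_\lambda=0\}$ is optimum \citep[Chapter I]{PS}. This set has the form $[A_\lambda,\infty)$ with $A_\lambda\leq\infty$.

The thresholds $A_\lambda$ stay bounded as $\lambda\to0$. Indeed, $R_t^0$ increases stochastically in $t$ and has mean $t$. So there are $M,M'$ with $\Exp_\infty[\min\{R_t,M'\}]\geq c+2$ for $t\geq M$. By Lemma \ref{lem:pre} there is $B$ such that $\Exp_\infty[R_t\,|\,T_A^0>t]\geq c+1$ for $t\geq M$ and $B\leq A\leq\infty$. We may also assume that $\Exp_\infty[T_B^0]>(c+1)M$. The cost of any threshold $A\geq B$ is then at least $-cM+\int_M^\infty e^{-\lambda t}\Pro_\infty(T_B^0>t)dt$, which is positive for small $\lambda$. Thus $A_\lambda<B$ for small $\lambda$, and
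$$
w_\lambda(0)\geq W-(B+1)\,\Exp_\infty\Big[\int_0^{T_B^0}(1-e^{-\lambda t})dt\Big].
$$
The right side tends to $W$ as $\lambda\to0$.

For any test with $\Exp_\infty[T]\geq\gamma$, \eqref{eq:fubini} gives $\bar D(T,\lambda)\geq c+w_\lambda(0)/\Exp_\infty[\int_0^Te^{-\lambda t}dt]$. Letting $\lambda\to0$ we conclude that $\JE(T)\geq c+W/\gamma\geq v(\zeta\gamma)-o(1)$.\qed

\end{document}
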